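# A Short Proof of the Unbiasedness and Variance Formulas of MOSS-5 with Nonrandom Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—MOSS-5, due to Wang et al., estimates the counts of all 21 connected 5-node graphlets by mixing two samplers. Its main theorem states that the estimates are unbiased and gives their exact variances. The published proof computes variances and covariances for each sampler and then combines them in seven cases. We give a shorter proof. Every linear combination of the directly sampled estimates is a sum of independent scores, one per sample, and the whole theorem follows from the first two moments of a single score. The proof applies to every graph on which both samplers are defined and to all admissible nonrandom mixing weights, including the exact inverse-variance weights treated by the original proof. We also show that unbiasedness can fail when the weights are estimated from the same samples, and we identify computable weights to which the theorem applies.

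**Index Terms**—Graphlet counts, subgraph sampling, unbiased estimation, multiple importance sampling

## 1 Introduction

Counts of small connected induced subgraphs, or graphlets, are used to find motifs in a network [3] and to compare networks [4]. Exact counting is expensive for 5-node graphlets, so sampling is often used instead. A user then needs to know whether the estimates are biased and how their errors depend on the sampling budget.

Wang et al. [1] answer both questions for their method MOSS-5. It runs two samplers, T-5 and Path-5, and takes weighted averages of their estimates. The count of the star, which neither sampler can return, is recovered from a linear identity. The main theorem [1, Theorem 5] gives the means and variances of all 21 estimates.

The original proof works one graphlet at a time. Since the star estimate involves many graphlets, this requires their pairwise covariances, first within each sampler and then for each way in which two graphlets can be covered by the samplers. We instead work one *sample* at a time. The samples are independent, so no covariance has to be computed separately. This viewpoint comes from multiple importance sampling [5] and from the treatment of the 4-node star by Jha et al. [6]. Our contributions are the following.

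- We prove the main theorem of [1] from one two-moment calculation, without the case analysis and without using any result of [1]. As in the original proof, both samplers must be defined and the weights are nonrandom. We allow any such weights that sum to one and ignore a sampler that cannot return the graphlet.
- We show that the restriction to nonrandom weights cannot simply be dropped. Substituting estimated variances into the weights, as [1] suggests for practice, gives a biased estimate on the complete graph with five nodes. The balance weights of [5] are computable and avoid this problem.

Section 2 fixes notation. Sections 3.1 and 3.2 contain the proof, and Section 3.3, which the proof does not need, concerns the choice of weights. Section 4 compares the two proofs, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Formulation

Let $G=(V,E)$ be a finite simple undirected graph. Let $G_1^{(5)},\dots,G_{21}^{(5)}$ be the connected graphs on five nodes, numbered as in [1]. We want to estimate $\eta_i$, the number of 5-node subsets of $V$ that induce $G_i^{(5)}$.

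Only the three trees need to be named:

- the *fork* $T_1=G_3^{(5)}$, a 3-leaf star with one edge subdivided;
- the *path* $T_2=G_1^{(5)}$;
- the *star* $T_3=G_2^{(5)}$.

A *copy* of $T_l$ is a subgraph isomorphic to it, not necessarily induced. Table 1 lists the remaining notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $N_v$, $d_v$ | neighbor set and degree of $v$ |
| $e_v$, $S_v$ | $e_v=d_v-1$ and $S_v=\sum_{x\in N_v}e_x$ |
| $\phi_i^{(l)}$ | number of copies of $T_l$ in $G_i^{(5)}$ |
| $\Omega_l$ | $\{i:\phi_i^{(l)}>0\}$ |
| $\Omega$ | $\{1,\dots,21\}-\{2\}$ |
| $K_1,K_2\ge1$ | fixed sampling budgets of T-5 and Path-5 |

We use two elementary facts. First, $\Omega_1\cup\Omega_2=\Omega$. Indeed, the star contains no fork and no 5-node path. Any other graphlet has a spanning tree. If that tree is a star with center $c$, the graphlet has a further edge $xy$, and replacing $cy$ by $xy$ gives a fork.

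Second, grouping copies by their node sets shows that

$$G\text{ has exactly }\phi_i^{(l)}\eta_i\text{ copies of }T_l\text{ whose nodes induce }G_i^{(5)}.\tag{1}$$

A copy of the star is a node together with four of its neighbors. Summing (1) over $i$ with $l=3$ therefore gives

$$\Lambda_4:=\sum_{v\in V}\binom{d_v}{4}=\eta_2+\sum_{i\in\Omega}\phi_i^{(3)}\eta_i.\tag{2}$$

## 3 Our Analysis of the 5-Node Graphlet Count Estimator

### 3.1 The T-5 and Path-5 Sampling Methods

We recall the samplers of [1]. From now on, $l=1$ refers to T-5 and $l=2$ to Path-5. Put

$$\Gamma_v^{(1)}=(d_v-1)(d_v-2)S_v,\qquad \Gamma_v^{(2)}=\sum_{x\in N_v}e_x(S_v-e_x),\qquad \Gamma^{(l)}=\sum_{v\in V}\Gamma_v^{(l)}.$$

We assume throughout that $\Gamma^{(1)},\Gamma^{(2)}>0$, since otherwise a sampler is undefined. One *run* draws nodes $v,u,w,r,t$ in this order, with the conditional probabilities in Table 2.

**TABLE 2. One Run of Each Sampler**

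| Node | T-5: range | Probability | Path-5: range | Probability |
|---|---|---|---|---|
| $v$ | $V$ | $\Gamma_v^{(1)}/\Gamma^{(1)}$ | $V$ | $\Gamma_v^{(2)}/\Gamma^{(2)}$ |
| $u$ | $N_v$ | $e_u/S_v$ | $N_v$ | $e_u(S_v-e_u)/\Gamma_v^{(2)}$ |
| $w$ | $N_v-\{u\}$ | $1/(d_v-1)$ | $N_v-\{u\}$ | $e_w/(S_v-e_u)$ |
| $r$ | $N_v-\{u,w\}$ | $1/(d_v-2)$ | $N_u-\{v\}$ | $1/e_u$ |
| $t$ | $N_u-\{v\}$ | $1/e_u$ | $N_w-\{v\}$ | $1/e_w$ |

A run has *type* $i$ if its five nodes are distinct and induce $G_i^{(5)}$. A run with a repeated node has no type. Let $p_i^{(l)}=2\phi_i^{(l)}/\Gamma^{(l)}$.

**Theorem 1.** *A run of sampler $l$ has type $i$ with probability $p_i^{(l)}\eta_i$.*

*Proof.* A run with distinct nodes traces a copy of $T_l$: the fork with edges $vu,vw,vr,ut$, or the path $r,u,v,w,t$. Each copy is traced by exactly two tuples, related by exchanging $w$ and $r$ in the fork or by reversing the path. For each such tuple, the five probabilities in Table 2 are positive and their product cancels to $1/\Gamma^{(l)}$. Now apply (1). □

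### 3.2 The Hybrid Estimator

MOSS-5 performs $K_l$ runs of sampler $l$, and all $K_1+K_2$ runs are independent. Let $m_i^{(l)}$ be the number of runs of sampler $l$ that have type $i$.

Call real weights $\lambda_i^{(l)}$, $i\in\Omega$, *admissible* if they are nonrandom and satisfy

$$\lambda_i^{(1)}+\lambda_i^{(2)}=1,\qquad \lambda_i^{(l)}=0\ \text{ for } i\notin\Omega_l.$$

Such weights exist because $\Omega_1\cup\Omega_2=\Omega$. Put $\hat\eta_i^{(l)}=m_i^{(l)}/(K_lp_i^{(l)})$ for $i\in\Omega_l$. The hybrid estimates are

$$\hat\eta_i=\sum_{l:\,i\in\Omega_l}\lambda_i^{(l)}\hat\eta_i^{(l)}\quad(i\in\Omega),\qquad\qquad \hat\eta_2=\Lambda_4-\sum_{i\in\Omega}\phi_i^{(3)}\hat\eta_i.$$

The weights are forced unless $i\in\Omega_1\cap\Omega_2$. For those $i$, Wang et al. follow [7] and use the *inverse-variance weights*

$$\lambda_i^{(1)}=\frac{D_i^{(2)}}{D_i^{(1)}+D_i^{(2)}},\qquad \lambda_i^{(2)}=\frac{D_i^{(1)}}{D_i^{(1)}+D_i^{(2)}},\qquad\text{where } D_i^{(l)}=\mathrm{Var}(\hat\eta_i^{(l)}).\tag{3}$$

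These are admissible. If both variances vanish, we take any admissible weights, and $\hat\eta_i$ has variance zero.

**Theorem 2.** *For admissible weights and any real numbers $a_i$, $i\in\Omega$, the variable $Z=\sum_{i\in\Omega}a_i\hat\eta_i$ has mean $\sum_{i\in\Omega}a_i\eta_i$ and variance*

$$\mathrm{Var}(Z)=\sum_{l=1}^{2}\frac1{K_l}\left[\sum_{i\in\Omega_l}\frac{(a_i\lambda_i^{(l)})^2\eta_i}{p_i^{(l)}}-\Big(\sum_{i\in\Omega_l}a_i\lambda_i^{(l)}\eta_i\Big)^2\right].\tag{4}$$

*Proof.* Give a run of sampler $l$ the score $Y_l=a_i\lambda_i^{(l)}/p_i^{(l)}$ if it has type $i\in\Omega_l$, and the score $0$ otherwise. Then $Z$ is the average score of the T-5 runs plus the average score of the Path-5 runs. By Theorem 1,

$$\mathbb E(Y_l)=\sum_{i\in\Omega_l}a_i\lambda_i^{(l)}\eta_i,\qquad \mathbb E(Y_l^2)=\sum_{i\in\Omega_l}\frac{(a_i\lambda_i^{(l)})^2\eta_i}{p_i^{(l)}}.$$

Admissibility gives $\mathbb E(Z)=\mathbb E(Y_1)+\mathbb E(Y_2)=\sum_{i\in\Omega}a_i\eta_i$. Independence gives $\mathrm{Var}(Z)=\mathrm{Var}(Y_1)/K_1+\mathrm{Var}(Y_2)/K_2$, which is (4). □

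The main theorem can now be read off from (4).

**Theorem 3** (for the weights (3), this is [1, Theorem 5]). *For admissible weights, $\mathbb E(\hat\eta_i)=\eta_i$ for all $1\le i\le21$. For $i,j\in\Omega$ with $i\ne j$,*

$$\mathrm{Var}(\hat\eta_i)=\sum_{l:\,i\in\Omega_l}(\lambda_i^{(l)})^2D_i^{(l)},\qquad D_i^{(l)}=\frac{\eta_i}{K_l}\Big(\frac1{p_i^{(l)}}-\eta_i\Big),\tag{5}$$

$$\mathrm{Cov}(\hat\eta_i,\hat\eta_j)=-\eta_i\eta_j\Big(\frac{\lambda_i^{(1)}\lambda_j^{(1)}}{K_1}+\frac{\lambda_i^{(2)}\lambda_j^{(2)}}{K_2}\Big).\tag{6}$$

*The star estimate has variance*

$$\mathrm{Var}(\hat\eta_2)=\sum_{i\in\Omega}(\phi_i^{(3)})^2\,\mathrm{Var}(\hat\eta_i)+\sum_{i,j\in\Omega,\ i\ne j}\phi_i^{(3)}\phi_j^{(3)}\,\mathrm{Cov}(\hat\eta_i,\hat\eta_j).\tag{7}$$

*In particular, $\mathrm{Var}(\hat\eta_i)=D_i^{(l)}$ if $\Omega_l$ is the only one of $\Omega_1,\Omega_2$ that contains $i$. If $i$ lies in both and its weights are given by (3), then*

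$$\mathrm{Var}(\hat\eta_i)=\frac{D_i^{(1)}D_i^{(2)}}{D_i^{(1)}+D_i^{(2)}}.\tag{8}$$

*Proof.* Apply Theorem 2 with $a_i=1$ and all other coefficients zero. This gives $\mathbb E(\hat\eta_i)=\eta_i$ and (5), where the value of $D_i^{(l)}$ is the special case $\lambda_i^{(l)}=1$. Substituting the weights into (5) gives the last two assertions.

Both sides of (4) are quadratic forms in the numbers $a_i$. The coefficient of $2a_ia_j$ on the left is $\mathrm{Cov}(\hat\eta_i,\hat\eta_j)$, and on the right it is the expression in (6).

Finally, take $a_i=\phi_i^{(3)}$ for all $i\in\Omega$, so that $\hat\eta_2=\Lambda_4-Z$. Then $\mathbb E(\hat\eta_2)=\eta_2$ by (2), and $\mathrm{Var}(\hat\eta_2)=\mathrm{Var}(Z)$, which is (7). □

The statement in [1] sums (7) over $\Omega_3-\{2\}$, which omits only zero terms. Its seven covariance expressions are instances of (6), because the weight pair is $(1,0)$ on $\Omega_1-\Omega_2$ and $(0,1)$ on $\Omega_2-\Omega_1$.

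### 3.3 Weight Settings

The weights (3) depend on the unknown count $\eta_i$. For practical use, [1] replaces $\eta_i$ by $\hat\eta_i^{(l)}$ in the formula for $D_i^{(l)}$. We call the resulting random weights *plug-in weights*. The proof in [1] treats the weights as constants, as ours does. The next example shows that no proof can cover plug-in weights in general.

**Theorem 4.** *Let $G$ be the complete graph on five nodes, so that $\eta_{21}=1$, and let $K_1=K_2=2$. With plug-in weights, $\mathbb E(\hat\eta_{21})<1$. This holds whichever convex combination is used when both estimated variances vanish.*

*Proof.* We drop the index $21$. Here $\Gamma^{(1)}=360$, $\Gamma^{(2)}=540$ and $\phi^{(1)}=\phi^{(2)}=5!/2$. So $m^{(1)}$ and $m^{(2)}$ are independent binomial variables with two trials and success probabilities $p^{(1)}=1/3$ and $p^{(2)}=2/9$. The two estimates are $\frac32m^{(1)}$ and $\frac94m^{(2)}$, and $\hat\eta$ is at most the larger of them.

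The estimated variance of sampler $l$ is a positive multiple of $m^{(l)}(2-m^{(l)})$. Hence $\hat\eta=0$ when $(m^{(1)},m^{(2)})$ is $(0,0)$, $(0,1)$ or $(1,0)$. The remaining events are $\{m^{(1)}=m^{(2)}=1\}$, $\{m^{(1)}=2>m^{(2)}\}$ and $\{m^{(2)}=2\}$. In this order, they give

$$\mathbb E(\hat\eta)\le\frac{112}{729}\cdot\frac94+\frac{77}{729}\cdot3+\frac{36}{729}\cdot\frac92=\frac{645}{729}<1.\qquad\square$$

This example concerns exact unbiasedness. It does not measure the bias at the large budgets used in the experiments of [1].

A computable alternative is the balance heuristic of [5]. For $i\in\Omega$, put $P_i=K_1p_i^{(1)}+K_2p_i^{(2)}$ and $\lambda_i^{(l)}=K_lp_i^{(l)}/P_i$. The estimate becomes

$$\hat\eta_i=\frac{m_i^{(1)}+m_i^{(2)}}{P_i}.$$

**Theorem 5.** *With the balance weights, all 21 estimates are unbiased. Suppose that $i\in\Omega_1\cap\Omega_2$ and that $q_l=p_i^{(l)}\eta_i$ lies in $(0,1)$ for $l=1,2$. Then $\mathrm{Var}(\hat\eta_i)$ equals the value in (8) multiplied by*

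$$1+\lambda_i^{(1)}\lambda_i^{(2)}\frac{(q_1-q_2)^2}{(1-q_1)(1-q_2)}.$$

*Proof.* The weights are admissible, so Theorem 3 applies. Write $\lambda_l=\lambda_i^{(l)}$ and $x_l=1-q_l$. By (5), $D_i^{(l)}=\eta_ix_l/(P_i\lambda_l)$. The ratio of the two variances is therefore

$$\mathrm{Var}(\hat\eta_i)\Big(\frac1{D_i^{(1)}}+\frac1{D_i^{(2)}}\Big)=(\lambda_1x_1+\lambda_2x_2)\Big(\frac{\lambda_1}{x_1}+\frac{\lambda_2}{x_2}\Big)=1+\lambda_1\lambda_2\frac{(x_1-x_2)^2}{x_1x_2}.\qquad\square$$

For example, the factor is below $1.004$ when $q_1,q_2\le0.1$.

## 4 Comparison with the Prior Proof

Table 3 lists the steps of the two proofs. The samplers and the estimator are unchanged. The cancellation in Theorem 1 and the identity (2) are also those of [1]. The simplification lies in the moment analysis, which makes up most of the original proof.

**TABLE 3. Steps of the Two Proofs**

| Step | Proof in [1] | Present proof |
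|---|---|---|
| The samplers cover $\Omega$ | observed from the 21 graphlets | one edge exchange |
| Variances within a sampler | binomial calculation | special case of (4) |
| Covariances within a sampler | double sum of indicator covariances | not needed |
| Hybrid covariances | three auxiliary equations and seven cases | a coefficient of (4) |
| Variance of the star estimate | assembled from the steps above | (4) at $a_i=\phi_i^{(3)}$ |

The shorter argument also gives slightly more. It covers every admissible choice of weights. Formula (6) includes the pairs with both indices in $\Omega_1-\Omega_2$, or both in $\Omega_2-\Omega_1$, which [1] neither needs nor lists. Formula (4) expresses the variance of the star estimate without a sum over pairs.

## 5 Related Work

MOSS-5 belongs to the family of methods that sample a small tree and inspect the subgraph induced by its nodes. Earlier members are wedge sampling [9] and 3-path sampling [6]; see [10, Section 4.3] for a survey. The theorem studied here is due to Wang et al. [1] and already appears in the preprint [2]. We know of no proof of it by other authors. Related work on graphlet degrees [8] states the single-sampler variance and covariance formulas for an abstract sampler, and still treats the combination of estimators as a separate step.

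The closest precedent for our argument is the proof of Theorem 3.4 in the arXiv version of Jha et al. [6]. It writes the estimate of the 4-node star in terms of independent per-sample scores in order to apply Hoeffding's inequality. For the same 4-node problem, [2, Theorem 3] states the star variance in the single-sampler form of (4).

Mixing several samplers with weights that sum to one is the multi-sample estimator of Veach and Guibas [5], [11, Chapter 9]. Our admissibility conditions and the balance weights are theirs, and Theorem 2 is a finite instance of the standard mean and variance calculation for their estimator. We claim no novelty for that calculation. Our contribution is to apply it to MOSS-5 with arbitrary coefficients $a_i$, so that it replaces the entire covariance analysis.

The bias caused by estimated inverse-variance weights is well known in statistics; see Grafström et al. [12] for a recent treatment. Theorem 4 exhibits it for MOSS-5.

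## 6 Conclusions and Future Work

With admissible nonrandom weights, the unbiasedness of MOSS-5 and all of its variance and covariance formulas follow from the first two moments of one score. Plug-in weights can destroy exact unbiasedness, while the computable balance weights preserve it. We have not bounded the plug-in bias for general graphs and budgets, nor compared the weight choices for the star estimate. Both are natural next questions.
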